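# Beyond the Next Measurement: Jointly Optimal Sequences for Infinite-Horizon Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Naumer and Kamalabadi (2023) characterized the best *single* linear measurement for long-range forecasting of an $M$-dimensional system whose future is $K$-dimensional. We treat the joint choice of $n$ measurements, where repeating their rule can lose a factor of order $n^2$. The joint problem reduces exactly to the choice of $n$ unit vectors in $\mathbb R^K$. This yields a polynomial-time design within a factor $\rho^{K-1}$ of optimal when $K$ divides $n$, where $\rho$ is the squared distortion of the flow over one sampling interval. The factor is independent of $M$, $n$ and the prior, and tends to one as sampling becomes fast. For $K=2$ the exponent is best possible unless P = NP. For collapsing systems we also determine the asymptotic optimal cost $c^\star/n$. On limit cycles and attracting tori, we prove that this is the local minimax forecast error when the state is unknown.

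## 1 INTRODUCTION

Choosing measurements to minimize a variance is a classical problem (Elfving, 1952). Naumer and Kamalabadi (2023) posed it for forecasting a differential equation, with the time-averaged trace of the Cramér–Rao lower bound (CRLB) as the cost. Their Problem 2 asks for an optimal sequence of measurements. Their main result, Theorem 3.9, optimizes one measurement given the past and places it in a $K$-dimensional subspace. It does not compare the resulting greedy sequence with the best sequence.

The joint problem also arises when several sensors each compress their data before fusion. There, one sensor leads to an eigenvalue problem (see Forsling et al., 2022), and compression to the dimension of the target is lossless (Zhu et al., 2005). Below that dimension, known results include NP-hardness (Luo et al., 2005) and iterations without a global guarantee (Schizas et al., 2007). Optimal or near-optimal designs are known for identical or proportional noise covariances (Fang and Li, 2010).

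Taking one measurement at each time is a partition constraint in A-optimal design. Under a cardinality constraint alone, a $(1+\epsilon)$-approximation is available once $n$ is of order $M/\epsilon$, up to terms depending only on $\epsilon$ (Nikolov et al., 2022). Under partition constraints, the guarantees of Brown et al. (2024) need fixed dimension or small leverage scores. Bansal and Xu (2026) ruled out any reasonable approximation for general finite candidate sets.

Our starting point is that a scalar measurement enters a linear estimator through a rank-one $M\times K$ matrix. Its left factor specifies what is measured, and its right factor specifies which combination of targets the measurement serves. Eliminating the left factors leaves a problem in $\mathbb R^K$, where any $K$ consecutive times can share their tasks at little cost.

### Contributions

- We reduce the design of the whole sequence exactly to $K$ dimensions per measurement (Theorem 3.1). The case $n=1$ recovers the earlier theorem.
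- We give an approximation ratio independent of $M$ and $n$, with no stability or leverage assumption (Theorem 3.3). We prove a matching hardness exponent for $K=2$ (Theorem 3.4).
- We find the optimal cost for long records and prove the linear gain in $M$ previously seen in simulations (Theorem 3.5 and Corollary 3.6).
- On attracting tori, we attain this cost as an actual mean squared error without knowing the state, and prove a matching lower bound (Theorem 4.1).

## 2 PROBLEM FORMULATION

This section fixes the model and the cost. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and matrices carry the Frobenius inner product.

**System Model.** Let $f$ be a $C^1$ vector field on $\mathbb R^M$ with flow $\varphi^t$, and consider
$$\dot x=f(x),\qquad y_i=\langle u_i,x_{i\tau}+\xi_i\rangle,\qquad i=1,\dots,n. \tag{1}$$
The noise vectors are independent and centered, with covariance $\Lambda\succ0$. Put
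$$\Phi_i=d\varphi^{i\tau}_{x_0},\qquad B_i=\Lambda^{-1/2}\Phi_i,\qquad F_i=B_i^\top B_i\succ0.$$
The *distortion* is the least $\rho\ge1$ such that $\rho^{-1}F_i\preceq F_{i+1}\preceq\rho F_i$ for $1\le i<n$. If $\|\Lambda^{-1/2}df\,\Lambda^{1/2}\|\le L$ along the trajectory, Grönwall's inequality gives $\rho\le e^{2L\tau}$.

**Measurement Family.** Any $u_i\neq0$ is allowed. With $e_i=\Lambda^{1/2}u_i/\|\Lambda^{1/2}u_i\|$ and initial information $J_0\succ0$, the information about $x_0$ is
$$J(u)=J_0+\sum_{i=1}^nB_i^\top e_ie_i^\top B_i. \tag{2}$$
This is the matrix used by Naumer and Kamalabadi. It is the Fisher information for Gaussian noise. For other noise laws we take it as the definition of the objective.

**Forecasting Bound Objective.** The CRLB at a future time $j\tau$ is $\Phi_jJ(u)^{-1}\Phi_j^\top$. Its time-averaged trace is
$$C_n(u)=\operatorname{Tr}\big(WJ(u)^{-1}\big),\qquad W=\lim_{N\to\infty}\frac1N\sum_{j=1}^N\Phi_j^\top\Phi_j, \tag{3}$$
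when the limit exists. Write $W=GG^\top$ with $G\in\mathbb R^{M\times K}$ and $K=\operatorname{rank}W\ge1$. Sections 3.1 and 3.2 apply to any nonzero $W\succeq0$, so they also cover discounted forecast costs.

**Measurement Optimization.** As in the earlier theorem, the cost is evaluated at a given $x_0$. Section 4 treats unknown $x_0$.

**Problem 1 (Joint Design).** Find $u_1,\dots,u_n$ attaining $C_n^\star=\min_uC_n(u)$.

Observing the entire noisy state at every time would cost
$$C_n^{\rm full}=\operatorname{Tr}\Big(W\big(J_0+\textstyle\sum_iF_i\big)^{-1}\Big).$$
The *greedy rule* chooses each $u_i$ to minimize $C_i$ given the earlier choices, breaking ties arbitrarily. Its cost is denoted $C_n^{\rm gr}$.

## 3 DIMENSIONALITY REDUCTION FOR SEQUENCES

Section 3.1 gives the reduction, Section 3.2 turns it into an algorithm, and Section 3.3 treats large $n$. Proofs are in Appendix A.

### 3.1 An Exact Reduction

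Let $\mathcal D$ be the set of $K\times K$ positive semidefinite matrices of trace one. For $Q\in\mathcal D^n$, define an operator on $\mathbb R^{M\times K}$ and an associated cost by
$$\mathcal L_Q(Z)=J_0Z+\sum_{i=1}^nF_iZQ_i,\qquad R(Q)=\langle G,\mathcal L_Q^{-1}G\rangle. \tag{4}$$
The matrix of $\mathcal L_Q$ is $I_K\otimes J_0+\sum_iQ_i\otimes F_i$, which is positive definite. When $Q_i=q_iq_i^\top$ for unit vectors $q_i$, we write $\mathcal L_q$ and $R(q)$.

**Theorem 3.1 (Proof: Appendix A.1).** *For every $n$,*
$$C_n^\star=\min_{q_1,\dots,q_n\in\mathbb S^{K-1}}R(q).$$
*For any $q$, the design*
$$u_i=\Lambda^{-1}\Phi_iZq_i,\qquad Z=\mathcal L_q^{-1}G, \tag{5}$$
*satisfies $C_n(u)\le R(q)$, where a vanishing $u_i$ is replaced by any nonzero vector. In particular, a minimizing $q$ solves Problem 1.*

Two special cases are explicit.

**Corollary 3.2 (Proof: Appendix A.1).**

*(a) Let $n=1$, $\Sigma=\Phi_1J_0^{-1}\Phi_1^\top$ and $\tilde G=\Phi_1^{-\top}G$. Then $u=(\Sigma+\Lambda)^{-1}\Sigma\tilde Gq$ is optimal, where $q$ is a leading eigenvector of $\tilde G^\top\Sigma(\Sigma+\Lambda)^{-1}\Sigma\tilde G$.*

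*(b) Let $K=1$. Then $u_i=\Lambda^{-1}\Phi_i(J_0+\sum_jF_j)^{-1}G$ is jointly optimal, and $C_n^\star=C_n^{\rm full}$.*

Part (a) recovers the one-step result and informative subspace of Naumer and Kamalabadi. Part (b) is the dynamical form of the known lossless compression for a scalar target. The difficult case is $n,K\ge2$.

### 3.2 Dimension-Free Approximation and Its Limit

Set $C_n^{\rm sdp}=\min_{Q\in\mathcal D^n}R(Q)$. By a Schur complement, $R(Q)\le t$ is a linear matrix inequality of order $MK+1$, so this is a semidefinite program. Our main theorem rounds its solution.

**Theorem 3.3 (Proof: Appendix A.2).** *Let $n\ge K$. Put $b=K$ if $K$ divides $n$, and $b=2K-1$ otherwise. From any $Q\in\mathcal D^n$ one can construct a design with $C_n(u)\le\rho^{b-1}R(Q)$, using matrix square roots, at most $n$ plane rotations and one linear solve. For optimal $Q$,*
$$C_n^{\rm full}\le C_n^{\rm sdp}\le C_n^\star\le C_n(u)\le\rho^{b-1}C_n^{\rm sdp}\le K\rho^{b-1}C_n^{\rm full}. \tag{6}$$

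The approximation ratio is therefore at most $e^{2(b-1)L\tau}$, even if $n\ll M$ or the system is chaotic. Under fast sampling, reading one number per step instead of all $M$ costs essentially a factor of at most $K$.

For $K=2$ and even $n$ the ratio is $\rho$. No efficient method achieves a smaller power of $\rho$ unless P = NP.

**Theorem 3.4 (Proof: Appendix A.3).** *Fix $K\ge2$ and $\delta\in(0,1)$. It is NP-hard to approximate $C_n^\star$ within a factor $\rho^{1-\delta}$. This holds for the average cost (3), even $n<M$, $\Lambda=I$, and linear systems converging exponentially to a $K$-dimensional space of equilibria, with $\Phi_1$ and $J_0$ given as rational matrices.*

### 3.3 Long Measurement Records

Let $W$ be the average in (3). Let the columns of $U$ form a basis of $\ker W$, and put $V=G(G^\top G)^{-1}$ and $H_i=B_iV$. We use the following quantitative form of dimensionality collapse.

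**Assumption 1.** The singular values of the $H_i$ lie in a compact subset of $(0,\infty)$, the sum $\sum_i\|B_iU\|$ is finite, and the empirical distributions of $H_1,\dots,H_n$ converge weakly to a measure $\nu$.

**Theorem 3.5 (Proof: Appendix A.4).** *Under Assumption 1,*
$$\frac1{C_n^\star}=\min_{Y\in\mathcal D}\sum_{i=1}^n\|H_iY\|^2+O(1).$$
*Moreover, both $nC_n^\star$ and $nC_n^{\rm gr}$ converge to*
$$c^\star=\Big(\min_{Y\in\mathcal D}\int\|HY\|^2\,d\nu(H)\Big)^{-1}. \tag{7}$$

Thus a convex problem in one $K\times K$ matrix determines the long-run cost. The greedy rule is asymptotically optimal for each fixed system satisfying the assumption. Related convergence results are known for fixed or independently sampled candidates (Wynn, 1970; Pronzato, 2006). Here the candidates follow a deterministic orbit, and the information in the collapsing directions stays bounded.

**Corollary 3.6 (Proof: Appendix A.4).** *Suppose also that $\Lambda=\sigma^2I$. Then $\sigma^2K\le c^\star\le\sigma^2K^2$, whereas independent uniformly random directions give $nC_n(u)\to\sigma^2KM$ almost surely. The gain over random sampling lies between $M/K$ and $M$, and equals $M$ when $K=1$.*

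## 4 STATE ESTIMATION

The preceding designs depend on $x_0$, and a CRLB need not be attained. We now resolve both issues for periodic and quasiperiodic limiting behavior.

An *attracting torus* consists of a $C^2$ embedding $\chi:\mathbb T^K\to\mathbb R^M$ with $\varphi^t\chi(\theta)=\chi(\theta+t\omega)$, together with a $C^1$ submersion $\pi$ from an open basin containing the torus onto $\mathbb T^K$. At each point $x$ of the basin, we require that
$$\varphi^t(x)-\chi(\pi(x)+t\omega)$$
and its $x$-derivative decay exponentially. A hyperbolic attracting limit cycle of a smooth field is an example, with $\pi$ the asymptotic phase (Guckenheimer, 1975). Appendix B shows that Assumption 1 holds and that $c^\star$ is a continuous function of $\pi(x_0)$.

A *procedure* chooses each $u_i$ from earlier data and independent randomness. After $n$ measurements it issues forecasts $\hat x_j$. It knows the model but not $x_0$. Its risk is
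$$\mathcal R_n(x_0)=\limsup_{N\to\infty}\frac1N\sum_{j=n+1}^{n+N}\mathbb E\|\hat x_j-x_{j\tau}\|^2.$$

**Theorem 4.1 (Proof: Appendix B).** *Suppose the noise is Gaussian and the system has an attracting torus.*

*(a) Some sequence of procedures satisfies $n\mathcal R_n(x_0)\to c^\star(\pi(x_0))$ for every $x_0$ in the basin.*

*(b) For every sequence of procedures, biased or not, and every $\theta$,*
$$\lim_{r\to0}\ \liminf_{n\to\infty}\ \sup_{|\vartheta-\theta|\le r}n\mathcal R_n(\chi(\vartheta))\ge c^\star(\theta).$$

## 5 EXAMPLES

The following examples are analytic and are verified in Appendix C. The first shows that the greedy rule has no guarantee of the form (6), even for $K=1$.

**Proposition 5.1 (Greedy Selection).** *Let $\dot z=0$, $\dot w=z-\epsilon w$, $\tau=1$, $\Lambda=I$ and $J_0=\operatorname{diag}(1,\epsilon)$, with $0<\epsilon\le1$. Then $K=1$, $\rho\le e^{2\sqrt2}$, and for each $n$,*
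$$\liminf_{\epsilon\to0}\frac{C_n^{\rm gr}}{C_n^\star}\ge1+\frac{n(n-1)}{12}.$$

**Proposition 5.2 (Sharpness).** *Let $\dot x=-\lambda x$, $M=n=K\ge2$, $\Lambda=W=I$ and $J_0=\epsilon I$. Let $\epsilon\to0$. If $\lambda=0$, then $C_n^\star/C_n^{\rm full}\to K$. If $\lambda>0$, then $\liminf C_n^\star/C_n^{\rm sdp}\ge\rho^{K-1}/K^2$.*

For chaotic systems the average (3) diverges, but ratios of costs remain meaningful. The next statement gives an optimality guarantee for a form of singular-vector targeting (Palmer et al., 1998).

**Proposition 5.3 (Chaos).** *Suppose the Oseledets limit $\lim_j(\Phi_j^\top\Phi_j)^{1/(2j)}$ exists, and its largest eigenvalue is simple and exceeds one, with unit eigenvector $v$. Fix $n$ and use Corollary 3.2(b) with $G=v$. The trace of the CRLB averaged over the next $N$ times, divided by its value under full-state observation, tends to one as $N\to\infty$.*

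## 6 CONCLUSION

The dimension of the future governs the design of the entire measurement sequence. One dimension admits a closed form. Two dimensions already make the problem hard, and the distortion per sampling interval controls how well it can be approximated.

The best achievable exponent of $\rho$ for $K\ge3$ remains open. Our hard instances have large $\rho$, so better ratios near $\rho=1$ are not excluded. We have not treated process noise.

## References

- Bansal, N. and Xu, Y. (2026). Hardness of A/E-design under partition constraints. arXiv:2608.05468.
- Bendel, R. and Mickey, M. (1978). Population correlation matrices for sampling experiments. *Comm. Statist. Simulation Comput.* 7.
- Brown, A., Laddha, A. and Singh, M. (2024). Fast algorithms for maximizing the minimum eigenvalue in fixed dimension. *Oper. Res. Lett.* 57.
- Elfving, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.* 23.
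- Fang, J. and Li, H. (2010). Optimal/near-optimal dimensionality reduction for distributed estimation in homogeneous and certain inhomogeneous scenarios. *IEEE Trans. Signal Process.* 58.
- Fillmore, P. (1969). On sums of projections. *J. Funct. Anal.* 4.
- Forsling, R., Gustafsson, F., Sjanic, Z. and Hendeby, G. (2022). Decentralized state estimation in a dimension-reduced linear regression. arXiv:2210.06947.
- Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Guckenheimer, J. (1975). Isochrons and phaseless sets. *J. Math. Biol.* 1.
- Karp, R. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*.
- Luo, Z.-Q., Giannakis, G. and Zhang, S. (2005). Optimal linear decentralized estimation in a bandwidth constrained sensor network. *Proc. ISIT*.
- Naumer, H. and Kamalabadi, F. (2023). Dimensionality collapse: optimal measurement selection for low-error infinite-horizon forecasting. *AISTATS*; arXiv:2303.15407.
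- Nikolov, A., Singh, M. and Tantipongpipat, U. (2022). Proportional volume sampling and approximation algorithms for A-optimal design. *Math. Oper. Res.* 47.
- Palmer, T., Gelaro, R., Barkmeijer, J. and Buizza, R. (1998). Singular vectors, metrics, and adaptive observations. *J. Atmos. Sci.* 55.
- Pronzato, L. (2006). On the sequential construction of optimum bounded designs. *J. Statist. Plann. Inference* 136.
- Sagnol, G. (2011). A class of semidefinite programs with rank-one solutions. *Linear Algebra Appl.* 435.
- Schizas, I., Giannakis, G. and Luo, Z.-Q. (2007). Distributed estimation using reduced-dimensionality sensor observations. *IEEE Trans. Signal Process.* 55.
- Starr, R. (1969). Quasi-equilibria in markets with non-convex preferences. *Econometrica* 37.
- Wynn, H. (1970). The sequential generation of D-optimum experimental designs. *Ann. Math. Statist.* 41.
- Zhu, Y., Song, E., Zhou, J. and You, Z. (2005). Optimal dimensionality reduction of sensor data in multisensor estimation fusion. *IEEE Trans. Signal Process.* 53.

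# APPENDIX

Appendices A, B and C prove the results of Sections 3, 4 and 5, respectively.

## A PROOFS FOR SECTION 3

### A.1 Theorem 3.1 and Corollary 3.2

The least-norm viewpoint goes back to Elfving (1952). Vectorizing a matrix target is also standard (see Sagnol, 2011).

*Proof of Theorem 3.1.* If $\mathcal T$ is a surjective linear map of Euclidean spaces, the least squared norm of a solution of $\mathcal Ta=g$ is $\langle g,(\mathcal T\mathcal T^*)^{-1}g\rangle$. It is attained at $a=\mathcal T^*(\mathcal T\mathcal T^*)^{-1}g$. We apply this fact in two ways to
$$\min\Big\{\|X\|_F^2+\sum_i\|L_i\|_F^2\ :\ J_0^{1/2}X+\sum_iB_i^\top L_i=G,\ \ \operatorname{rank}L_i\le1\Big\}, \tag{8}$$
where $X,L_i\in\mathbb R^{M\times K}$.

First write $L_i=e_iw_i^\top$ and fix the unit vectors $e_i\in\mathbb R^M$. The constraint map in the variables $(X,w_i)$ has adjoint $Z\mapsto(J_0^{1/2}Z,\,Z^\top B_i^\top e_i)$. Hence $\mathcal T\mathcal T^*Z=J(u)Z$, and the restricted minimum is $C_n(u)$. So (8) equals $C_n^\star$.

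Next write $L_i=l_iq_i^\top$ and fix the unit vectors $q_i\in\mathbb R^K$. The adjoint is now $Z\mapsto(J_0^{1/2}Z,\,B_iZq_i)$, so $\mathcal T\mathcal T^*=\mathcal L_q$. The restricted minimum is $R(q)$, attained at $l_i=B_iZq_i$ with $Z=\mathcal L_q^{-1}G$. So (8) also equals $\min_qR(q)$.

This last minimizer is feasible in the first restricted problem when each $l_i$ is a multiple of $e_i$. Design (5) has that property, so $C_n(u)\le R(q)$. ∎

*Proof of Corollary 3.2.* For $n=1$,
$$Z=(J_0+F_1)^{-1}Gqq^\top+J_0^{-1}G(I-qq^\top).$$
Since $J_0+F_1=\Phi_1^\top(\Sigma^{-1}+\Lambda^{-1})\Phi_1$, we obtain
$$R(q)=\operatorname{Tr}(\tilde G^\top\Sigma\tilde G)-q^\top\tilde G^\top\Sigma(\Sigma+\Lambda)^{-1}\Sigma\tilde Gq.$$
Formula (5) becomes $u=\Lambda^{-1}(\Sigma^{-1}+\Lambda^{-1})^{-1}\tilde Gq=(\Sigma+\Lambda)^{-1}\Sigma\tilde Gq$. This proves (a). For (b), every $q_iq_i^\top$ equals $1$, so $R(q)=C_n^{\rm full}$. ∎

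### A.2 Theorem 3.3

The next lemma is a known case of the Schur–Horn theorem (Fillmore, 1969). Its construction is that of Bendel and Mickey (1978).

**Lemma A.1.** *A $K\times K$ matrix $S\succeq0$ with integer trace $m\ge K$ is a sum $\sum_{i=1}^mq_iq_i^\top$ with unit vectors $q_i$.*

*Proof.* Start with the $K\times m$ matrix $A=[S^{1/2},0]$, whose squared column norms sum to $m$. Unless all equal one, some column has norm above one and another has norm below one. Rotating this pair preserves $AA^\top$, and a quarter turn exchanges their norms. An intermediate angle therefore makes one norm equal to one. After at most $m-1$ rotations, all columns are unit vectors. ∎

*Proof of Theorem 3.3.* Split $\{1,\dots,n\}$ into intervals with lengths between $K$ and $b$. For an interval $\mathcal I$ of length $m$, there is $F\succ0$ such that
$$\rho^{-(m-1)/2}F\preceq F_i\preceq\rho^{(m-1)/2}F\qquad(i\in\mathcal I).$$
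For odd $m$, take the middle matrix. For even $m$, a congruence turns the two middle matrices into $I$ and a diagonal matrix $\Delta$ with entries in $[\rho^{-1},\rho]$. Take $F=\Delta^{1/2}$ in those coordinates.

Lemma A.1 gives unit vectors with $\sum_{\mathcal I}q_iq_i^\top=\sum_{\mathcal I}Q_i$. Tensoring with a positive semidefinite matrix preserves order, so
$$\sum_{\mathcal I}q_iq_i^\top\otimes F_i\ \succeq\ \rho^{-(m-1)/2}\Big(\sum_{\mathcal I}Q_i\Big)\otimes F\ \succeq\ \rho^{-(m-1)}\sum_{\mathcal I}Q_i\otimes F_i.$$
Summing over the intervals and adding $I_K\otimes J_0$ gives $\mathcal L_q\succeq\rho^{-(b-1)}\mathcal L_Q$. By Theorem 3.1, design (5) satisfies
$$C_n(u)\le R(q)\le\rho^{b-1}R(Q).$$

Three inequalities in (6) remain. The bound $Q_i\preceq I$ gives $C_n^{\rm full}\le C_n^{\rm sdp}$. Theorem 3.1 gives $C_n^{\rm sdp}\le C_n^\star$. The choice $Q_i=I/K$ gives $C_n^{\rm sdp}\le KC_n^{\rm full}$. ∎

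### A.3 Theorem 3.4

We reduce from PARTITION, which is NP-complete (Karp, 1972). It asks whether positive integers $c_1,\dots,c_k$ admit signs $t_j$ with $\sum_jc_jt_j=0$.

Put $s=\sum_jc_j$ and $n=4k$. Consider $2\times2$ unknowns $X_1,\dots,X_n$, and denote the rows of $X_{4j}$ by $a_j$ and $b_j$. Impose
$$X_{4j-3}=\begin{bmatrix}a_j-(0,1)\\(1,0)\end{bmatrix},\quad X_{4j-2}=\begin{bmatrix}b_j-(1,0)\\(0,1)\end{bmatrix},\quad X_{4j-1}=\begin{bmatrix}a_j-b_j\\(1,-1)\end{bmatrix}$$
for every $j$, together with $\sum_jc_ja_j=(0,s)$. These are linear equations between rows with scalar coefficients. They therefore have the form $\sum_iA_iX_i=D$ with integer matrices $A_i$ and $D$.

**Lemma A.2.** *In a yes-instance, the equations have a solution with $\operatorname{rank}X_i\le1$ and entries bounded by $2$. There is an absolute $\epsilon_0>0$ such that, in a no-instance, all matrices $X_i$ of rank at most one satisfy $\|D-\sum_iA_iX_i\|_F\ge\epsilon_0/s$.*

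*Proof.* In a yes-instance, take $a_j=(t_j,1)$ and $b_j=(1,t_j)$.

Conversely, suppose all determinants vanish and the residual $\epsilon$ is below a small absolute constant. Fix $j$ and write $a_j=(\alpha,\alpha')$, $b_j=(\beta',\beta)$ and $\lambda=1+\|a_j\|+\|b_j\|$. The first three determinants give, with absolute implied constants,
$$\alpha'=1+O(\epsilon\lambda),\qquad\beta'=1+O(\epsilon\lambda),\qquad\alpha-\beta'+\alpha'-\beta=O(\epsilon\lambda).$$
Thus $\beta=\alpha+O(\epsilon\lambda)$ and $\lambda\le3+2|\alpha|+O(\epsilon\lambda)$, whence $\lambda=O(1+|\alpha|)$.

The fourth determinant gives $\alpha\beta=\alpha'\beta'$, so $\alpha^2-1=O(\epsilon(1+\alpha^2))$. Hence $\alpha=t_j+O(\epsilon)$ for some sign $t_j$. The final equation now gives $|\sum_jc_jt_j|=O(\epsilon s)$. This integer vanishes if $\epsilon<\epsilon_0/s$ for a suitable $\epsilon_0$. ∎

*Proof of Theorem 3.4.* Take the state $(z,w_0,\dots,w_n)$ with $z\in\mathbb R^K$ and $w_l\in\mathbb R^2$. Let $G^\top$ extract $z$ and let $P_l$ extract $w_l$. Let $S$ be the cyclic shift $(Sw)_l=w_{l+1}$, and let $\Delta$ multiply $w_0$ by an integer $r\ge1$. Set
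$$\Phi_1=I_K\oplus\tfrac12\Delta S\Delta^{-1},\qquad\Lambda=I,\qquad\tau=1.$$

The eigenvalues of the second block are one half times the $(n+1)$-th roots of unity. None is a negative real number, because $n+1$ is odd. So $\Phi_1$ has a real principal logarithm, which defines a linear system of the required kind. For this system $W=GG^\top$ and
$$\rho=\max(\|\Phi_1\|,\|\Phi_1^{-1}\|)^2=4r^2.$$
For $1\le i\le n$,
$$\Phi_i=2^{-i}rP_0^\top P_i+\Phi_i',\qquad\|\Phi_i'\|\le1,\qquad P_0\Phi_i'=0.$$

Pad $D$ with zeros to $K$ columns, and define
$$N^\top=DG^\top+\sum_iA_iP_i,\qquad J_0^{-1}=NN^\top+r^{-2}I.$$
Eliminating $X$ from (8) gives
$$C_n^\star=\min_{\operatorname{rank}L_i\le1}\Big\{\|N^\top E\|_F^2+r^{-2}\|E\|_F^2+\sum_i\|L_i\|_F^2\Big\},\qquad E=G-\sum_i\Phi_i^\top L_i.$$

In a yes-instance, pad the solution of Lemma A.2 with zeros and take $L_i=2^ir^{-1}P_0^\top X_i$. Then $E=G-\sum_iP_i^\top X_i$ and $N^\top E=0$. Hence $C_n^\star=O(4^nr^{-2})$.

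In a no-instance, take optimal $L_i$ and put $X_i=2^{-i}rP_0L_i$. Then
$$D-\sum_iA_iX_i=N^\top E+N^\top\sum_i(\Phi_i')^\top L_i.$$
The first two columns of each $X_i$ form a matrix of rank at most one. Lemma A.2 and Cauchy–Schwarz give
$$\epsilon_0^2/s^2\le(1+n\|N\|^2)\,C_n^\star.$$

The two bounds differ by a factor of at least $r^2/2^p$, where $p$ is polynomial in the size of the PARTITION instance and independent of $r$. An integer $r$ with $O(p/\delta)$ bits makes this factor exceed $(4r^2)^{1-\delta}$. ∎

### A.4 Theorem 3.5 and Corollary 3.6

For a $K\times K$ matrix $S\succeq0$, put $h(S)=\min_{Y\in\mathcal D}\operatorname{Tr}(YSY)$. Since $\|Y\|_F\le1$, the function $h$ is 1-Lipschitz in operator norm. It vanishes on singular matrices. For $S\succ0$,
$$h(S)=1/\operatorname{Tr}S^{-1}.$$
Indeed, $1=(\operatorname{Tr}Y)^2\le\operatorname{Tr}(YSY)\operatorname{Tr}S^{-1}$, with equality at $Y=S^{-1}/\operatorname{Tr}S^{-1}$.

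**Lemma A.3.** *Let $H_1,\dots,H_n$ be $M\times K$ matrices of norm at most $\beta$. Let $\mathcal A$ be the set of sums $\sum_iH_i^\top e_ie_i^\top H_i$ over unit vectors $e_i$, and let $\Psi=\min_{Y\in\mathcal D}\sum_i\|H_iY\|^2$. Then*
$$\Psi-K^2\beta^2\le\max_{\mathcal A}h\le\max_{\operatorname{conv}\mathcal A}h=\Psi.$$

*Proof.* The function $\operatorname{Tr}(YSY)$ is linear in $S$ and convex in $Y$. Its maximum over $S\in\mathcal A$ is $\sum_i\|H_iY\|^2$. The minimax theorem gives the equality.

The Shapley–Folkman lemma (Starr, 1969) states that a point in the convex hull of a sum of sets in $\mathbb R^d$ is a sum of points from their convex hulls, with all but at most $d$ in the sets themselves. Apply it to a maximizer, with $d=K(K+1)/2$. Replacing an exceptional term by any admissible term changes the sum by at most $\beta^2$ in norm. ∎

*Proof of Theorem 3.5.* Constants may depend on the system and on $J_0$, but not on $n$ or the design.

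*Step 1: the collapsing directions have a bounded effect.* Write $J=J(u)$ in the basis $[V,U]$, and set
$$X=-J_{UU}^{-1}J_{UV},\qquad S=J_{VV}+J_{VU}X.$$
Block inversion, together with $G^\top V=I$ and $G^\top U=0$, gives
$$J^{-1}=(V+UX)S^{-1}(V+UX)^\top+UJ_{UU}^{-1}U^\top,\qquad C_n(u)=\operatorname{Tr}S^{-1}. \tag{9}$$
Assumption 1 bounds $J_{UV}$, and $J_{UU}\succeq U^\top J_0U$. Hence $X=O(1)$ and
$$\frac1{C_n(u)}=h\Big(\sum_iH_i^\top e_ie_i^\top H_i\Big)+O(1). \tag{10}$$
Lemma A.3 now proves the first assertion.

Put $\psi(Y)=\int\|HY\|^2d\nu$, which is positive on $\mathcal D$. Weak convergence and equicontinuity give
$$\sum_{i\le n}\|H_iY\|^2=n\psi(Y)+o(n)\quad\text{uniformly on }\mathcal D. \tag{11}$$
Therefore $nC_n^\star\to c^\star$.

*Step 2: progress of the greedy rule over a window.* Let $J_k$ and $C_k$ be the greedy information and cost after $k$ steps, and let $Z_k=J_k^{-1}G$. For $n<j\le n+m$, put
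$$\ell_j=\|B_jJ_n^{-1}B_j^\top\|,\qquad\eta=\sum_j\ell_j,\qquad g_j=\|B_jZ_{j-1}\|.$$
The Sherman–Morrison formula gives
$$C_{j-1}-C_j=\max_{\|e\|=1}\frac{\|Z_{j-1}^\top B_j^\top e\|^2}{1+e^\top B_jJ_{j-1}^{-1}B_j^\top e}\ge\frac{g_j^2}{1+\eta}.$$
We also have $Z_k-Z_{k-1}=-J_k^{-1}B_k^\top e_ke_k^\top B_kZ_{k-1}$. Within the window, $J_k\succeq J_n$ implies $\|B_jJ_k^{-1}B_k^\top\|\le\sqrt{\ell_j\ell_k}$. Thus
$$\|B_jZ_n\|\le g_j+\sqrt{\ell_j}\sum_{n<k<j}\sqrt{\ell_k}\,g_k.$$
The triangle and Cauchy–Schwarz inequalities yield $\sum_j\|B_jZ_n\|^2\le(1+\eta)^2\sum_jg_j^2$.

By (9), $Z_n/C_n=(V+UX_n)Y_n$ with $Y_n\in\mathcal D$ and $X_n=O(1)$. Since $\sum_j\|B_jU\|<\infty$, it follows that
$$\frac1{C_{n+m}}-\frac1{C_n}\ge\frac{C_n-C_{n+m}}{C_n^2}\ge(1+\eta)^{-3}\Big(\sum_{j=n+1}^{n+m}\|H_jY_n\|^2-o(1)\Big). \tag{12}$$
Equation (9) also gives $\ell_j=O(C_n+\|B_jU\|^2)$, so $\eta=O(mC_n)+o(1)$. Both $o(1)$ terms tend to zero as $n\to\infty$, uniformly in $m$.

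*Step 3: the sharp constant.* Take $m=1$ in (12). Then $\eta$ is bounded. Also $\|H_{n+1}Y_n\|$ is bounded below, because $\|Y_n\|\ge1/K$. Hence $C_n=O(1/n)$.

Now fix a small $\delta>0$ and take $m=\lceil\delta n\rceil$. Then $\eta=O(\delta)+o(1)$. By (11) and (12), for all large $n$,
$$\frac1{C_{n+m}}-\frac1{C_n}\ge(1-O(\delta))\frac m{c^\star}.$$
Sum over consecutive windows, and use monotonicity of $C_n$ between their endpoints. This gives $\liminf_n1/(nC_n)\ge(1-O(\delta))/c^\star$. Let $\delta\to0$ and use $C_n\ge C_n^\star$. ∎

*Proof of Corollary 3.6.* Here $\int H^\top H\,d\nu=\sigma^{-2}V^\top WV=\sigma^{-2}I$. Comparing the operator and Frobenius norms gives
$$\frac{\|Y\|_F^2}{K\sigma^2}\le\psi(Y)\le\frac{\|Y\|_F^2}{\sigma^2}.$$
The bounds on $c^\star$ follow from $\min_{\mathcal D}\|Y\|_F^2=1/K$.

For random directions, the strong law for bounded independent variables gives $n^{-1}\sum_iH_i^\top e_ie_i^\top H_i\to I/(\sigma^2M)$ almost surely. Now apply (10). ∎

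## B PROOFS FOR SECTION 4

Let $\Gamma$ be the closed subgroup of $\mathbb T^K$ generated by $\tau\omega$, with Haar probability measure $dg$. Write
$$\chi_i(\theta)=\chi(\theta+i\tau\omega),\qquad A_i(\theta)=\Lambda^{-1/2}d\chi_i(\theta),\qquad\Omega(\theta)=\int_\Gamma(d\chi^\top d\chi)(\theta+g)\,dg.$$
By Weyl's theorem, averages of continuous functions along $i\tau\omega$ converge to Haar averages on $\Gamma$. The convergence is uniform over compact families of functions.

For $\theta=\pi(x_0)$, the matrix $\Phi_i$ equals $d\chi_i(\theta)\,d\pi$ up to an exponentially small error. Thus $W=d\pi^\top\Omega(\theta)\,d\pi$. In particular, $d\pi\,U=0$, and $\Omega(\theta)^{1/2}d\pi\,V$ is orthogonal. Assumption 1 follows. Since $\mathcal D$ is invariant under orthogonal conjugation,
$$\frac1{c^\star(\theta)}=\min_{Y\in\mathcal D}\int_\Gamma\big\|\Lambda^{-1/2}d\chi(\theta+g)\,\Omega(\theta)^{-1/2}Y\big\|^2dg. \tag{13}$$
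This is continuous and positive in $\theta$.

*Proof of Theorem 4.1(a).* We use a pilot estimate followed by a one-step correction in the manner of Le Cam. Distances $|\cdot|$ refer to the flat torus.

*Pilot stage.* Put $m=\lceil n^{3/4}\rceil$ and $\delta=n^{-1/3}$. For $i\le m$, let the $u_i$ be independent uniformly random coordinate vectors. Then
$$\tilde y_i:=My_iu_i=\chi_i(\theta)+r_i+\zeta_i.$$
Here $r_i=x_{i\tau}-\chi_i(\theta)$ is absolutely summable, and the $\zeta_i$ are independent, centered and uniformly sub-Gaussian. Let $\tilde\theta$ minimize $\sum_{i\le m}\|\tilde y_i-\chi_i(\vartheta)\|^2$ over a $\delta$-net with $O(\delta^{-K})$ points.

The maps $\chi_i$ are uniformly bi-Lipschitz. Compare a net point at distance $s\ge\kappa\delta$ from $\theta$ with one at distance at most $\delta$. For a large constant $\kappa$ and large $n$, the difference of their criteria has mean at least
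$$cms^2-O(m\delta^2+s)\ge cms^2/2,$$
where $c>0$ is a constant. Its centered part is sub-Gaussian with variance proxy $O(ms^2)$. The farther point is therefore selected with probability at most $\exp(-c'n^{1/12})$. A union bound over the net gives
$$\mathbb E|\tilde\theta-\theta|^4=O(n^{-4/3}).$$

*Main stage.* For $m<i\le n$, apply Lemma A.3 to the matrices $A_i(\tilde\theta)\Omega(\tilde\theta)^{-1/2}$. Choose the $e_i$ to maximize $h$, and set
$$u_i=\Lambda^{-1/2}e_i,\qquad T=\sum_{m<i\le n}A_i(\tilde\theta)^\top e_ie_i^\top A_i(\tilde\theta).$$
By that lemma and (13), $T$ is invertible for large $n$ and
$$n\operatorname{Tr}(\Omega(\tilde\theta)T^{-1})=c^\star(\tilde\theta)+o(1)$$
uniformly in $\tilde\theta$. In particular, $\|T^{-1}\|=O(1/n)$. Define
$$\hat\theta=\tilde\theta+T^{-1}\sum_{m<i\le n}A_i(\tilde\theta)^\top e_i\big(y_i-u_i^\top\chi_i(\tilde\theta)\big),\qquad\hat x_j=\chi_j(\hat\theta).$$

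Using nearest lifts of $\theta$ and $\tilde\theta$, Taylor's theorem gives
$$\hat\theta-\theta=\gamma+O(|\tilde\theta-\theta|^2+1/n),$$
where $\gamma$ is $N(0,T^{-1})$ conditionally on the pilot stage. The remainder has $L^2$ norm $O(n^{-2/3})$.

By equidistribution and bounded convergence,
$$\mathcal R_n(x_0)=\mathbb E\int_\Gamma\|\chi(\hat\theta+g)-\chi(\theta+g)\|^2dg.$$
A second Taylor expansion, with $\mathbb E\|\gamma\|^4=O(n^{-2})$, gives
$$\mathcal R_n(x_0)^{1/2}=\big(\mathbb E\operatorname{Tr}(\Omega(\theta)T^{-1})\big)^{1/2}+O(n^{-2/3}).$$
Since $\tilde\theta\to\theta$ in probability and $\Omega$ and $c^\star$ are continuous, $n\mathcal R_n(x_0)\to c^\star(\theta)$. ∎

*Proof of Theorem 4.1(b).* We use the van Trees argument (Gill and Levit, 1995). Projecting the forecasts onto a ball containing the torus cannot increase their errors, so assume they are bounded.

Draw $\vartheta$ from a smooth density $p$ supported in a small $r$-ball around $\theta$, with finite Fisher information $I_p\succ0$. Start the system at $\chi(\vartheta)$. Let $\mathsf s$ be the score in $\vartheta$ of the joint density of parameter and data. The selection rule contributes no score, and the observation scores are martingale differences. Hence
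$$I_n:=\mathbb E\,\mathsf s\mathsf s^\top=I_p+\mathbb E\sum_{i\le n}A_i(\vartheta)^\top e_ie_i^\top A_i(\vartheta).$$
Integration by parts gives
$$\mathbb E[(\hat x_j-\chi_j(\vartheta))\mathsf s^\top]=D_j:=\mathbb E\,d\chi_j(\vartheta)=d\chi_j(\theta)+O(r).$$
By the matrix Cauchy–Schwarz inequality, $\mathbb E\|\hat x_j-\chi_j(\vartheta)\|^2\ge\operatorname{Tr}(D_jI_n^{-1}D_j^\top)$. Average over $j$ and apply the reverse Fatou lemma. With $\Omega=\Omega(\theta)$,
$$\sup_{|\vartheta-\theta|\le r}\mathcal R_n(\chi(\vartheta))\ge(1-O(r))\operatorname{Tr}(\Omega I_n^{-1})=\frac{1-O(r)}{h(\Omega^{-1/2}I_n\Omega^{-1/2})}.$$

The argument of $h$ lies within $O(nr+\|I_p\|)$ of the set $\operatorname{conv}\mathcal A$ formed from the matrices $A_i(\theta)\Omega^{-1/2}$. By Lemma A.3 and (13), the denominator is at most
$$n/c^\star(\theta)+o(n)+O(nr+\|I_p\|).$$
Let $n\to\infty$ and then $r\to0$. ∎

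## C PROOFS FOR SECTION 5

*Proof of Proposition 5.1.* The bound on $\rho$ follows from $\|df\|\le\sqrt2$. With $v=(1,0)^\top$ we have $W=(1+\epsilon^{-2})vv^\top$. Ratios of costs are unchanged if we take $G=v$.

The greedy step maximizes a generalized Rayleigh quotient with a rank-one numerator, so its direction is unique. By Corollary 3.2(b), applied to one step, it is $u_i=\Phi_i(J_{i-1}+F_i)^{-1}v$. Because $F_i\succ0$, this recursion is continuous at $\epsilon=0$, where
$$\Phi_i=\begin{bmatrix}1&0\\i&1\end{bmatrix},\qquad\Phi_i^\top v=v.$$
At $\epsilon=0$, if $J_{i-1}=i\,vv^\top$, then $u_i=(I+i\,vv^\top)^{-1}v$ is parallel to $v$, and $J_i=(i+1)vv^\top$. By induction and continuity,
$$C_n^{\rm gr}\ge\frac1{v^\top J_nv}\longrightarrow\frac1{n+1}.$$
On the other hand, Corollary 3.2(b) and a Schur complement give
$$\frac1{C_n^\star}\longrightarrow n+1+\sum_{i\le n}i^2-\frac1n\Big(\sum_{i\le n}i\Big)^2=n+1+\frac{n(n^2-1)}{12}.$$
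Multiplying the two limits proves the claim. ∎

*Proof of Proposition 5.2.* For $\lambda=0$, we have $\operatorname{Tr}J(u)=K(1+\epsilon)$. Thus $C_n^\star=K/(1+\epsilon)$, attained by an orthonormal basis, while $C_n^{\rm full}=K/(K+\epsilon)$.

For $\lambda>0$, we have $\rho=e^{2\lambda\tau}$ and $F_i=\rho^{-i}I$. A unit vector $a$ orthogonal to $e_1,\dots,e_{K-1}$ has $a^\top J(u)a\le\epsilon+\rho^{-K}$. Hence $\liminf C_n^\star\ge\rho^K$, whereas $C_n^{\rm sdp}\le KC_n^{\rm full}\le K^2\rho$. ∎

*Proof of Proposition 5.3.* The leading eigenspace of $\Phi_j^\top\Phi_j$ converges to the span of $v$. Its leading eigenvalue tends to infinity, and every other eigenvalue divided by the leading one tends to zero. So $\Phi_j^\top\Phi_j/\operatorname{Tr}(\Phi_j^\top\Phi_j)\to vv^\top$.

Put $W_N=\sum_{j=n+1}^{n+N}\Phi_j^\top\Phi_j$. Then $W_N/\operatorname{Tr}W_N$ is a weighted average of these normalized matrices with divergent total weight, so it also converges to $vv^\top$. The ratio in the statement therefore tends to
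$$\frac{v^\top J(u)^{-1}v}{v^\top(J_0+\sum_iF_i)^{-1}v},$$
which equals one by Corollary 3.2(b). ∎
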